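\documentclass{article}
\usepackage{times,fullpage,enumitem}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Learning Mixtures of Many Ising Models:\\ Quasi-Polynomial Time via Isoperimetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mixtures of graphical models describe populations made of many groups, each with its own
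dependence structure. A single high-temperature Ising model can be learned efficiently, but
mixtures are poorly understood. Even for $m$ product distributions on $n$ bits, the known
algorithms for general mixtures take time $n^{\mathrm{poly}(m)}$, while at constant accuracy
the evidence of hardness stops at $n^{\Omega(\log m)}$. We show that quasi-polynomial time
suffices. Any mixture of $m$ high-temperature Ising models of bounded interaction width can be
learned to total variation distance $\eps$ in time $\exp(\mathrm{polylog}(nm/\eps))$. The
components may have different and dense interaction matrices, arbitrary external fields and
arbitrary weights, and they need not be separated. In particular, the result covers all mixtures
of product distributions on the hypercube. For bounded fields the running time is
$n^{O(\log^2(m/\eps))}$, and both bounds extend to Markov random fields of any fixed order.
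The main step is a semidefinite program which assigns to each sample a neighborhood
satisfying a Poincar\'e inequality for low-degree polynomials. We prove that, once these
neighborhoods are required to be mutually consistent, most of them have polylogarithmic radius
in KL divergence.
\end{abstract}

\section{Introduction}

A mixture of Ising models is a distribution $\rho=\sum_{j=1}^m\pi_j\mu_j$ on $\{\pm1\}^n$ with
$\mu_j(x)\propto\exp(\frac12\langle x,J_jx\rangle+\langle h_j,x\rangle)$. We would like to learn
$\rho$ in total variation distance from i.i.d.\ samples. The case $J_1=\dots=J_m=0$, a mixture of
product distributions, is one of the oldest problems in distribution learning
\citep{kearns94,freund99}. \citet{fos08} solved it in time $(n/\eps)^{O(m^3)}$, and
\citet{cm19} reduced the exponent of $n$ to $O(m^2)$. On the other side, such mixtures can
encode decision trees and parities of $\log m$ variables, which suggests that time
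$n^{\Omega(\log m)}$ is necessary. Between these two exponents there is an exponential gap.
When the components have interactions, the available methods also need structural
assumptions, such as a sparse union of the interaction graphs \citep{ahhk12}.
This leaves a basic question: \emph{can a mixture with many overlapping components be learned
without paying exponentially in their number?}

Two difficulties stand in the way. First, the parameters need not be identifiable, and the
components may form long overlapping chains, so we can neither solve for them nor
cut the data into clusters. Second, the components have no common geometry. A coordinate can be
nearly frozen in one component and unbiased in another, so a statistic which is well
concentrated on the components it should distinguish may fluctuate wildly on the rest.

We handle both with isoperimetry. A high-temperature model satisfies a Poincar\'e inequality,
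whereas a population drawn from two distant models has a sparse cut, and a low-degree polynomial
detects this cut. So we search for subpopulations which satisfy the Poincar\'e inequality for
low-degree polynomials. In outline, we prove the following.
\begin{enumerate}[leftmargin=*]
\item The search has a convex relaxation whose variables are weights on \emph{triples} of
samples. Two samples are used to test the inequality, and the third supplies the local scale of
each coordinate. Every feasible solution concentrates on triples whose components are within
polylogarithmic KL divergence of each other. This gives a list of models that approximates, to
polylogarithmic KL divergence, components carrying almost all of the weight
(Theorem~\ref{thm:list}).
\item Such a coarse approximation is enough. If two high-temperature models are within
polylogarithmic KL divergence, their density ratio is approximately the square of a polynomial
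of polylogarithmic degree (Lemma~\ref{lem:approx}). Hence $\rho$ is close to an explicit convex
set of functions, over which we can maximize likelihood.
\item Together, these steps learn $\rho$ in time $\exp(\mathrm{polylog}(nm/\eps))$
(Theorem~\ref{thm:main}). For statistical query algorithms this is optimal up to the power of
the logarithm. To our knowledge, no bound subexponential in $m$ was known even for general
mixtures of product distributions.
\end{enumerate}

\section{Preliminaries}

\paragraph{Polynomials on the hypercube.}
Write $f:\{\pm1\}^n\to\R$ as $f=\sum_S\hat f(S)\chi_S$, where $\chi_S(x)=\prod_{i\in S}x_i$.
Let $D_if(x)=\frac12(f(x^{i\to1})-f(x^{i\to-1}))$ and $D_S=\prod_{i\in S}D_i$, so that $D_Sf$
does not depend on $x_S$. The \emph{width} of $f$ is $\max_i\sum_{S\ni i}|\hat f(S)|$. If $f$ has
width at most $\beta$, then $|D_Sf|\le\beta$ for $S\neq\emptyset$ and
$\max f-\min f\le2n\beta$. We write $\|f\|^2=\sum_S\hat f(S)^2$, which is at most
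$\|f\|_\infty^2$.

\paragraph{High-temperature models.}
An \emph{interaction} of order $r$ is a polynomial $U$ whose monomials have degrees between $2$
and $r$. Together with external fields $h\in\R^n$, it defines
$\mu_{U,h}(x)\propto\exp(U(x)+\langle h,x\rangle)$. Let $\Var_i$ and $\Cov_i$ denote variance
and covariance conditional on all coordinates other than $i$, and let
$\Ent(F)=\E F\log F-\E F\log\E F$.

\begin{defn}[Admissible class]\label{def:class}
A closed convex set $\cU\ni0$ of interactions of order $r$ is \emph{$(r,\lambda,C_0)$-admissible}
if Euclidean projection onto $\cU$ can be computed in polynomial time, every $U\in\cU$ has width
at most $\lambda$, and every $\mu=\mu_{U,h}$ with $U\in\cU$ and $h\in\R^n$ satisfies the modified
log-Sobolev inequality
\begin{equation}\label{eq:mlsi}
\Ent_\mu(e^f)\le C_0\sum_i\E_\mu\Cov_i(f,e^f)\qquad\text{for all }f.
\end{equation}
We call such a distribution $\mu$ a \emph{model}. No bound is placed on $h$.
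\end{defn}

\begin{example}\label{ex:classes}
The class $\cU=\{0\}$ gives all product distributions, and \eqref{eq:mlsi} holds with $C_0=1$
by tensorization of entropy. For Ising models, take all $U=\frac12\langle x,Jx\rangle$ where $J$
is symmetric with zero diagonal and
\begin{equation}\label{eq:spectral}
\lambda_{\max}(J)-\lambda_{\min}(J)\le1-\eta,\qquad \max_i\sum_k|J_{ik}|\le\lambda .
\end{equation}
This set is described by semidefinite constraints. \citet{ajkpv21} proved that the first
condition implies \eqref{eq:mlsi} with $C_0=O(1/\eta)$, for every $h$.
\end{example}

\paragraph{An observable Poincar\'e inequality.}
Linearizing \eqref{eq:mlsi} gives $\Var_\mu f\le2C_0\sum_i\E_\mu\Var_if$. The right side
involves conditional probabilities, which the learner does not know. To remove them, fix any
$z\in\{\pm1\}^n$ and define
\[
\Gamma_z(f)(x)=\sum_i1(x_i\ne z_i)\,(D_if(x))^2 .
\]
Since $\Var_if=\Var_i(x_i)(D_if)^2\le4\Pr(x_i\neq z_i\mid x_{-i})(D_if)^2$, every model satisfies
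\begin{equation}\label{eq:poincare}
\Var_\mu f\le\kappa\,\E_\mu\Gamma_z(f)\qquad\text{for all $f$ and $z$, where }\kappa=8C_0 .
\end{equation}
For a function $g(x,x')$ of two points, let $\Gamma_z(g)$ be the sum of this expression in $x$
and in $x'$. If $g(x,x')=-g(x',x)$, then $g$ has mean zero under $\mu\otimes\mu$. So by
tensorization of variance,
\begin{equation}\label{eq:pair}
\E_{\mu\otimes\mu}\big[g^2-\kappa\Gamma_z(g)\big]\le0\qquad\text{for all antisymmetric }g .
\end{equation}
This inequality is linear in the law of the pair, and its integrand does not depend on $\mu$.

\paragraph{Computation.}
Let $\|h\|_\infty\le L$. The Poincar\'e inequality makes the Glauber dynamics mix in time
$\mathrm{poly}(n,L)$, and we use three standard consequences. We can sample from a model. We can
estimate its partition function to relative error $\gamma$ in time $\mathrm{poly}(n,L,1/\gamma)$,
by annealing from the uniform distribution. Finally, given weighted data, we can maximize the
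average log-likelihood over $\cU\times[-L,L]^n$ to additive error $1$ in polynomial time, by
projected stochastic gradient ascent. The cost of the last two tasks is polylogarithmic in the
inverse failure probability.

\paragraph{Notation.}
We assume $n\ge2$. The constants $C,c_0>0$, and those hidden by $O(\cdot)$, $\lesssim$ and
$\asymp$, depend only on $r,\lambda,C_0$, and may change from line to line. We write
$\|\phi\|_1=\sum_x|\phi(x)|$ and $d(\mu,\mu')=\KL(\mu,\mu')+\KL(\mu',\mu)$.

\section{Learning Mixtures in Quasi-Polynomial Time}

In this section we state the main result and collect the estimates used in its proof.

\begin{theorem}[Learning mixtures of high-temperature models]\label{thm:main}
Let $\cU$ be an admissible class, and let $\rho=\sum_{j=1}^m\pi_j\mu_{U_j,h_j}$ be any mixture
with $U_j\in\cU$ and $\|h_j\|_\infty\le h_{\max}$, where $h_{\max}=\infty$ is allowed.
For $\eps\in(0,1/2)$ put
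\[
H=1+\min\{h_{\max},\log(n/\eps)\},\qquad T=(nH)^{O(H^8\log^2(m/\eps))}.
\]
Given $\cU,m,\eps,h_{\max}$ and i.i.d.\ samples from $\rho$, there is an algorithm which uses
time and samples at most $T$ and, with probability at least $0.9$, outputs a function
$\hat\phi\ge0$ with $\|\hat\phi-\rho\|_1\le\eps$. In particular,
$\hat\rho=\hat\phi/\|\hat\phi\|_1$ satisfies $\TV(\hat\rho,\rho)\le\eps$.
The function $\hat\phi$ can be evaluated in time $T$, and $\hat\rho$ can be sampled to total
variation error $\gamma$ in time $\mathrm{poly}(T/\gamma)$.
\end{theorem}

\begin{corollary}\label{cor:main}
Fix $\eta,\lambda>0$. Mixtures of $m$ Ising models satisfying \eqref{eq:spectral} can be learned
in time $\exp(O(\log^{11}(nm/\eps)))$. The same holds for mixtures of $m$ arbitrary product
distributions on $\{\pm1\}^n$. If the external fields are bounded by a constant, the time is
$n^{O(\log^2(m/\eps))}$.
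\end{corollary}

Product distributions with deterministic coordinates are included. They are limits of models,
and for $h_{\max}=\infty$ the sample size does not depend on the fields.

\begin{remark}[Quasi-polynomial time is needed]
The standard parity construction \citep{fos08,cm19} applies. Let $|S|=k\le\sqrt n$ and
$m=2^{k-1}$. Draw $y\in\{\pm1\}^S$ uniformly subject to $\prod_iy_i=1$, and then draw independent
spins with mean $\theta y_i$ on $S$ and mean $0$ elsewhere. This mixture has density
$2^{-n}(1+\theta^k\chi_S)$, and learning it to accuracy $\eps<\theta^k/4$ identifies $S$. By
Parseval's identity, a statistical query of tolerance $\gamma$ distinguishes at most $\gamma^{-2}$
of these mixtures from the uniform distribution. So either the number of queries or $1/\gamma$ is
$n^{\Omega(\log m)}$. Taking $\theta=1$ gives constant $\eps$, and taking $\theta=1/2$ gives
bounded fields and $\eps=\Theta(1/m)$.
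\end{remark}

\begin{remark}[The temperature threshold]
\citet{rv26} show that learning a sampler is cryptographically hard for a single Ising model of
bounded width lying just beyond the threshold $\lambda_{\max}(J)-\lambda_{\min}(J)=1$.
Corollary~\ref{cor:main} holds up to this threshold.
\end{remark}

\paragraph{Setup.}
Let $\eps_0=c_0\eps^2$ for a small $c_0$, and let $s$ be the least odd integer with
$2^s\ge m/\eps_0$. We will often use that any fixed power of $m/\eps_0$ is at most $C^s$. Set
\[
L=\min\{h_{\max},\lambda+\log(n/\eps_0)\},\qquad B=2(L+\lambda)+1=O(H).
\]
Call a model \emph{clipped} if $\|h\|_\infty\le L$. The log-ratio $f$ of two clipped models has
degree at most $r$ and width at most $B$. Since $\min f\le0\le\max f$, it also satisfies
$|f|\le2nB$.

Write $\mu_j=\mu_{U_j,h_j}$, and let $\bar\mu_j$ be the model obtained by projecting each field
onto $[-L,L]$. Then $\mu_j\propto u\bar\mu_j$ for a function $0\le u\le1$ which equals $1$ whenever
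all the altered coordinates agree with the signs of their fields. Under $\bar\mu_j$ this event has
probability at least $1-\eps_0$, because each altered coordinate disagrees with probability at
most $e^{-2(L-\lambda)}\le\eps_0/n$. Hence $\mu_j\le\bar\mu_j/(1-\eps_0)$, and so
\begin{equation}\label{eq:clip}
\mu_j\le2\bar\mu_j,\qquad\|\mu_j-\bar\mu_j\|_1\le2\eps_0 .
\end{equation}
The samples come from the $\mu_j$, but we measure distances with the $\bar\mu_j$. For a component
$j$, we write $\E^j$ and $\Var^j$ for expectation and variance under $\bar\mu_j$, and we put
\[
f_{jl}=\log(\bar\mu_j/\bar\mu_l),\qquad d_{jl}=d(\bar\mu_j,\bar\mu_l)=\E^jf_{jl}-\E^lf_{jl}.
\]

The following estimates are proved in Appendix~\ref{app:estimates}. Their constants do not
depend on the external fields.

\begin{prop}[Concentration and change of model]\label{prop:estimates}
Let $\mu,\mu'$ be models, let $K=\KL(\mu',\mu)$, and let $f$ have degree at most $r$ and width at
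most $\beta$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For $|t|\le c_0/\beta$, we have $\log\E_\mu e^{t(f-\E_\mu f)}\le Ct^2\Var_\mu f$.
Consequently, $(\E_\mu|f-\E_\mu f|^q)^{1/q}\lesssim q(\sqrt{\Var_\mu f}+\beta)$ for $q\ge1$.
\item $|\E_{\mu'}f-\E_\mu f|\lesssim\sqrt{K\Var_\mu f}+\beta K$.
\item $\Var_{\mu'}f\lesssim\Var_\mu f+\beta^2K$.
\item There is a constant $C_1$ such that, for independent $X\sim\mu$ and $Z\sim\mu'$ and all
$y\ge0$,
\[
\Pr\big[\Gamma_Z(f)(X)>C_1(\Var_\mu f+\beta^2K)+y\big]\le e^{-c_0y/\beta^2}.
\]
\item If $\mu,\mu'$ are clipped, then $\Var_\mu\log(\mu/\mu')\lesssim B^2\KL(\mu,\mu')$ and
$d(\mu,\mu')\lesssim B^2\KL(\mu,\mu')$.
\end{enumerate}
\end{prop}

\section{Locating the Components: A Restricted Poincar\'e Program}

In this section we find a coarse approximation to most of the components.

\paragraph{The program.}
Draw $x_1,\dots,x_N\sim\rho$, where $N=(nB)^{Cs}$ for a large constant $C$. Let $\cG$ be the
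space of antisymmetric polynomials $g(x,x')$ of degree at most $rs$. Put $\tau=(2nB)^{-2s}$ and
$\alpha=\eps_0/m$. An array $w\in[0,1]^{N\times N\times N}$ is \emph{feasible} if it is invariant
under permutations of its three indices and
\begin{equation}\label{eq:sdp}
\frac1{N^2}\sum_{a,b}w_{abc}\,\big(g^2-\kappa\Gamma_{x_c}(g)\big)(x_a,x_b)\le\tau\|g\|^2
\qquad\text{for all }c\in[N],\ g\in\cG .
\end{equation}
We call $c$ the \emph{anchor}. For each anchor, \eqref{eq:sdp} is one linear matrix inequality.
Define the mass and the neighborhood of an anchor by
\[
y_c=\frac1{N^2}\sum_{a,b}w_{abc},\qquad\nu_c(a)=\frac1{N^2y_c}\sum_bw_{abc}.
\]
The first two steps of the algorithm are as follows.
\begin{enumerate}[leftmargin=*]
\item Find a feasible $w$ which maximizes $\frac1N\sum_c\min\{y_c,\alpha^2\}$ to additive error
$\eps_0\alpha^2$.
\item For each $c$, find a clipped model $\hat\mu_c$ which maximizes
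$\sum_a\nu_c(a)\log\mu(x_a)$ to additive error $1$. If $y_c=0$, take $\hat\mu_c$ uniform.
\end{enumerate}
The first objective is concave. The feasible set is convex and bounded, and it contains every
symmetric array with entries in $[0,(nB)^{-Cs}]$. So the ellipsoid method applies, and both
steps take time $(nB)^{O(s)}$.

\begin{theorem}[Coarse approximation of the components]\label{thm:list}
With probability at least $0.97$, there is a set $\mathcal J\subseteq[m]$ with
$\sum_{j\notin\mathcal J}\pi_j\le6\eps_0$ such that every $j\in\mathcal J$ has an anchor $c$ with
$d(\bar\mu_j,\hat\mu_c)\lesssim s^2B^6$.
\end{theorem}

\paragraph{Proof sketch.}
The indicator that three samples share a component is feasible, by \eqref{eq:pair}. Conversely,
suppose that $w$ links two components $j,l$ at a large distance $d_{jl}$. We test
\eqref{eq:sdp} with $g=(f_{jl}(x)-f_{jl}(x'))^s$. The linked pairs contribute about
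$d_{jl}^{2s}$ each. This can only be offset by components in the same neighborhood on which
$f_{jl}$ has large variance. Such components are far from the anchor, and each offsets only
about the $s$-th power of its distance. Because $w$ is symmetric, links to the anchor are
themselves subject to the test. So a single extremal argument bounds all the links at once.

\subsection{Typical samples}

Let $\ell(a)$ be the component which generated $x_a$, and let $I_j=\{a:\ell(a)=j\}$. Define
\[
t_a(f)=\frac{|f(x_a)-\E^{\ell(a)}f|}{\sqrt{\Var^{\ell(a)}f}+B},\qquad
R_{ac}(f)=\Big(\Gamma_{x_c}(f)(x_a)-C_1\big(\Var^{\ell(a)}f+B^2d_{\ell(a)\ell(c)}\big)\Big)_+ .
\]

\begin{lemma}\label{lem:typical}
With probability at least $0.98$, all of the following hold.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item The array $w^*_{abc}=1(\ell(a)=\ell(b)=\ell(c))$ is feasible, and
$\sum_j\big||I_j|/N-\pi_j\big|\le\eps_0$.
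\item $\frac1N\sum_at_a(f)^{2s}\le(Cs)^{2s}$ for every $f$ of degree at most $r$ and width at
most $B$.
\item $\frac1{N^2}\sum_{a,c}R_{ac}(f_{jl})^s\le(CsB^2)^s$ for all $j,l$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $A\le(n+1)^{2rs}$ be the number of sets $S$ with $|S|\le2rs$, and let
$\zeta=\alpha\tau/(2A^4(1+2n\kappa))$. Then $\zeta\geq(nB)^{-O(s)}$, so by Hoeffding's inequality,
with probability $0.99$,
\begin{equation}\label{eq:moments}
\Big|\frac1N\sum_{a\in I_j}\chi_S(x_a)-\pi_j\E_{\mu_j}\chi_S\Big|\le\zeta
\qquad\text{for all $j$ and all }|S|\le2rs .
\end{equation}

(a) The case $S=\emptyset$ gives the claim about the weights. For $g\in\cG$ and any $z$, the
polynomial $F=g^2-\kappa\Gamma_z(g)$ has degree at most $2rs$. It has at most $A^2$ coefficients,
each bounded by $\|F\|_\infty\le(1+2n\kappa)\|g\|_\infty^2\le(1+2n\kappa)A^2\|g\|^2$. A product of
two of the averages in \eqref{eq:moments} has error at most $2\zeta$. Therefore
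\[
\frac1{N^2}\sum_{a,b\in I_j}F(x_a,x_b)\le\pi_j^2\,\E_{\mu_j\otimes\mu_j}F+\tau\|g\|^2
\le\tau\|g\|^2
\]
by \eqref{eq:pair}. Taking $j=\ell(c)$ and $z=x_c$ gives \eqref{eq:sdp}.

(b) The polynomial $(f-\E^jf)^{2s}$ has degree at most $2rs$ and is bounded by $1/\tau$. By
\eqref{eq:moments} and \eqref{eq:clip},
\[
\frac1N\sum_{a\in I_j}(f(x_a)-\E^jf)^{2s}\le2\pi_j\E^j(f-\E^jf)^{2s}+\frac1m .
\]
Divide by $(\sqrt{\Var^jf}+B)^{2s}\ge1$, apply Proposition~\ref{prop:estimates}(a), and sum
over $j$.

(c) We have $R_{aa}=0$. For $a\ne c$, condition on the labels. Then
Proposition~\ref{prop:estimates}(d) and \eqref{eq:clip} give
$\E R_{ac}(f_{jl})^s\le4\,s!\,(B^2/c_0)^s$. Markov's inequality and a union bound over $j,l$ give
the claim with probability $0.99$, at the cost of a factor $100m^2\le C^s$.
\end{proof}

For the rest of this section we assume the conclusions of Lemma~\ref{lem:typical}.

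\subsection{Feasible weights avoid distant components}

We first turn the Poincar\'e constraint into a moment bound.

\begin{lemma}\label{lem:moment}
Let $w$ be feasible, and let $f$ have degree at most $r$ and width at most $B$. For every anchor
$c$,
\[
\frac1{N^2}\sum_{a,b}w_{abc}\big(f(x_a)-f(x_b)\big)^{2s}\le
2+\frac{(Cs^2)^s}{N^2}\sum_{a,b}w_{abc}
\big(\Gamma_{x_c}(f)(x_a)+\Gamma_{x_c}(f)(x_b)+B^2\big)^s .
\]
\end{lemma}

\begin{proof}
Let $\Delta(x,x')=f(x)-f(x')$ and $g=\Delta^s$. Since $s$ is odd, $g\in\cG$. Since
$|\Delta|\le2nB$, we have $\tau\|g\|^2\le1$. Write $z=x_c$ and
$E=\Gamma_z(f)(x)+\Gamma_z(f)(x')$. Flipping one coordinate changes $\Delta$ by at most $2B$, so
the mean value theorem gives
\[
\kappa\Gamma_z(g)\le\kappa s^2(|\Delta|+2B)^{2s-2}E .
\]
If $\Delta^2\ge\max\{4,2e^2\kappa\}\,s^2(E+B^2)$, then $|\Delta|+2B\le(1+1/s)|\Delta|$, and the
right side is at most $\Delta^{2s}/2$. Otherwise it is at most $(Cs^2(E+B^2))^s$. In both cases
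$g^2-\kappa\Gamma_z(g)\ge\frac12\Delta^{2s}-(Cs^2(E+B^2))^s$. Substitute this into
\eqref{eq:sdp}.
\end{proof}

For components $j,l,k$, not necessarily distinct, define
\[
W(j,l,k)=\frac1{N^3}\sum_{a\in I_j,\,b\in I_l,\,c\in I_k}w_{abc},\qquad
D(j,l,k)=s+\max\{d_{jl},d_{jk},d_{lk}\}.
\]
Both are symmetric in their arguments, and $\sum W\le1$. The next lemma is the core of the proof.

\begin{lemma}[Links are short]\label{lem:short}
There is $\Lambda\asymp s^2B^2$ such that every feasible $w$ satisfies
$W(j,l,k)\,D(j,l,k)^s\le\Lambda^s$ for all $j,l,k$.
\end{lemma}

\begin{proof}
Let $M$ be the largest value of $W\cdot D^s$, attained at $(j,l,k)$. By symmetry we may assume
that $D:=D(j,l,k)=s+d_{jl}$. Let $f=f_{jl}$ and
\[
\Sigma=\frac1{N^3}\sum_{c\in I_k}\sum_{a,b}w_{abc}\big(f(x_a)-f(x_b)\big)^{2s}.
\]

\emph{Upper bound on $\Sigma$.} Proposition~\ref{prop:estimates}(e) gives
$\Var^jf,\Var^lf\lesssim B^2D$. For any component $u$, apply
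Proposition~\ref{prop:estimates}(c) from $j$ to $k$, and then from $k$ to $u$. This gives
\[
\Var^uf\lesssim\Var^jf+B^2d_{jk}+B^2d_{uk}\lesssim B^2(D+d_{uk}).
\]
So for $a\in I_u$ and $c\in I_k$ we have $\Gamma_{x_c}(f)(x_a)\le CB^2(D+d_{uk})+R_{ac}(f)$. Now
sum Lemma~\ref{lem:moment} over $c\in I_k$. The terms for $a$ and for $b$ contribute equally,
by symmetry. For the terms involving $R$, we use $w\le1$ and Lemma~\ref{lem:typical}(c). We get
\begin{equation}\label{eq:upper}
\Sigma\le(Cs^2B^2)^s\Big(D^s+s^s+\sum_{u,v}W(u,v,k)\,d_{uk}^s\Big)\le(Cs^2B^2)^s(D^s+M).
\end{equation}
The last step uses that $s\le D$, and that the sum has $m^2\le C^s$ terms, each at most $M$.

\emph{Lower bound on $\Sigma$.} Recall that $\E^jf-\E^lf=d_{jl}$. So for $a\in I_j$ and
$b\in I_l$,
\[
d_{jl}\le|f(x_a)-f(x_b)|+CB\sqrt D\,\big(t_a(f)+t_b(f)\big).
\]
Raise this to the power $2s$, and sum over $I_j\times I_l\times I_k$ with weights $w_{abc}/N^3$.
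Using $w\le1$ and Lemma~\ref{lem:typical}(b) for the terms involving $t$, we get
\begin{equation}\label{eq:lower}
W(j,l,k)\,d_{jl}^{2s}\le9^s\Sigma+(Cs^2B^2D)^s .
\end{equation}

By \eqref{eq:upper} and \eqref{eq:lower}, there is $\Lambda_0\asymp s^2B^2$ with
$\Lambda_0\ge s$ and $W(j,l,k)\,d_{jl}^{2s}\le\Lambda_0^s(D^s+M)$. If $D\le8\Lambda_0$, then
$M\le(8\Lambda_0)^s$ because $W\le1$. Otherwise $d_{jl}\ge D/2$, and so
\[
MD^s=W(j,l,k)D^{2s}\le(4\Lambda_0)^s(D^s+M)\le(4\Lambda_0)^sD^s+\tfrac12MD^s .
\]
This gives $M\le2(4\Lambda_0)^s$. In both cases the lemma holds with $\Lambda=8\Lambda_0$.
\end{proof}

\subsection{From neighborhoods to models}

It remains to show that maximum likelihood on a typical neighborhood lands near the component of
its anchor.

\begin{proof}[Proof of Theorem~\ref{thm:list}]
With probability $0.99$, all the optimizations in the second step succeed, and we assume that
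they do.

Under $w^*$, an anchor in $I_j$ has mass $(|I_j|/N)^2$. The components with $|I_j|/N<\alpha$
contain at most an $\eps_0$ fraction of the samples. So the solution $w$ has objective value at
least $(1-2\eps_0)\alpha^2$, and at most a $4\eps_0$ fraction of the anchors have
$y_c<\alpha^2/2$. Next, let
\[
S_c=\frac1{N^2}\sum_{a,b}w_{abc}\,d_{\ell(a)\ell(c)}^s .
\]
Lemma~\ref{lem:short} gives $\frac1N\sum_cS_c\le m^3\Lambda^s$. Call $c$ \emph{good} if
$y_c\ge\alpha^2/2$ and $S_c\le m^3\Lambda^s/\eps_0$. By Markov's inequality, at most a $5\eps_0$
fraction of the anchors are not good. Let $\mathcal J$ be the set of components which contain a
good anchor. Then $\sum_{j\notin\mathcal J}\pi_j\le6\eps_0$ by Lemma~\ref{lem:typical}(a).

Fix a good anchor $c\in I_j$, and write $\nu=\nu_c$. We have $\nu(a)\le2/(\alpha^2N)$. So Jensen's
inequality and Lemma~\ref{lem:typical}(b) give
\begin{equation}\label{eq:good}
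\sum_a\nu(a)\,d_{\ell(a)j}\le(S_c/y_c)^{1/s}\lesssim\Lambda,\qquad
\sum_a\nu(a)\,t_a(f)^2\le\big(2\alpha^{-2}(Cs)^{2s}\big)^{1/s}\lesssim s^2 .
\end{equation}
The second bound holds for all $f$ of degree at most $r$ and width at most $B$ simultaneously. We
may therefore apply it to $f=\log(\bar\mu_j/\hat\mu_c)$, although this function depends on the
data.

Let $K=\E^jf=\KL(\bar\mu_j,\hat\mu_c)$ and $V=\Var^jf$. Since $\bar\mu_j$ is a candidate in the
second step, $\sum_a\nu(a)f(x_a)\le1$. Hence
\begin{align*}
K&\le1+\sum_a\nu(a)\big|\E^jf-\E^{\ell(a)}f\big|
+\sum_a\nu(a)\,t_a(f)\Big(\sqrt{\Var^{\ell(a)}f}+B\Big)\\
&\lesssim\big(\sqrt{\Lambda V}+B\Lambda\big)+s\sqrt{V+B^2\Lambda}.
\end{align*}
Here we used Proposition~\ref{prop:estimates}(b) for the first sum and
Proposition~\ref{prop:estimates}(c) for the second, together with Cauchy--Schwarz and
\eqref{eq:good}. Now $s^2\lesssim\Lambda$, and $V\lesssim B^2K$ by
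Proposition~\ref{prop:estimates}(e). So $K\lesssim B\sqrt{\Lambda K}+B\Lambda$, which gives
$K\lesssim B^2\Lambda$. A last use of Proposition~\ref{prop:estimates}(e) yields
$d(\bar\mu_j,\hat\mu_c)\lesssim B^4\Lambda\lesssim s^2B^6$.
\end{proof}

\section{From Nearby Models to Total Variation}

Two models at polylogarithmic KL divergence can still be at total variation distance close to $1$.
In this section we correct the remaining error with polynomials.

\subsection{Polynomial approximation of density ratios}

We control the exponential moments of $f=\log(\mu/\hat\mu)$ under $\hat\mu$ only slightly beyond
the interval $[0,1]$. This is not enough to truncate the Taylor series of $e^{f/2}$, so we expand
after a conformal change of variable.

\begin{lemma}\label{lem:approx}
Let $\mu,\hat\mu$ be clipped models with $d(\mu,\hat\mu)\le d$. There are an integer
$k\lesssim B^2(d+\log(B/\eps_0))$ and a polynomial $P$ of degree at most $rk$ such that
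\[
\|\mu-\hat\mu P^2\|_1\le3\eps_0,\qquad\|P\|_\infty\le e(k+1)(2nB)^k .
\]
\end{lemma}

\begin{proof}
Let $f=\log(\mu/\hat\mu)$ and $\delta=c_0/B\le1/2$. By Proposition~\ref{prop:estimates}(a) and
(e), both $\E_{\hat\mu}e^{-\delta f}$ and $\E_{\hat\mu}e^{(1+\delta)f}=\E_\mu e^{\delta f}$ are
at most $e^{Cd}$. By convexity,
\begin{equation}\label{eq:strip}
\E_{\hat\mu}e^{tf}\le e^{Cd}\qquad\text{for all }t\in[-\delta,1+\delta].
\end{equation}
Let $a=1/(1+2\delta)$ and
\[
\psi(\omega)=\frac12+\Big(\frac12+\delta\Big)\frac{\omega-a}{1-a\omega}.
\]
This maps the closed unit disk onto the disk with diameter $[-\delta,1+\delta]$. It satisfies
$\psi(0)=0$ and $\psi(\varrho)=1$, where $\varrho=2a/(1+a^2)\le1-\delta^2/2$. Expand
\[
e^{\psi(\omega)f/2}=\sum_{i\ge0}P_i\,\omega^i .
\]
Since $\psi(0)=0$, each $P_i$ is a real polynomial of degree at most $i$ in $f$. Parseval's
identity on the unit circle and \eqref{eq:strip} give $\E_{\hat\mu}P_i^2\le e^{Cd}$. So
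$P=\sum_{i\le k}P_i\varrho^i$ satisfies
\[
\|e^{f/2}-P\|_{L^2(\hat\mu)}\le e^{Cd}\frac{\varrho^{k+1}}{1-\varrho}\le\eps_0
\]
for some $k\lesssim\delta^{-2}(d+\log(B/\eps_0))$. Since $\|e^{f/2}\|_{L^2(\hat\mu)}=1$,
Cauchy--Schwarz gives $\E_{\hat\mu}|e^f-P^2|\le\eps_0(2+\eps_0)$.

For the uniform bound, the Schwarz lemma gives $|\psi(\omega)|\le2|\omega|$. Since $|f|\le2nB$,
Cauchy's estimate on the circle $|\omega|=1/(2nB)$ gives $|P_i|\le e(2nB)^i$.
\end{proof}

\subsection{Maximum likelihood over a convex class}

Let $k=O(s^2B^8)$ be the bound from Lemma~\ref{lem:approx} at the distance given by
Theorem~\ref{thm:list}, and let $R=2e^2(k+1)^2(2nB)^{2k}$. Let $v(x)$ be the vector of all
monomials of degree at most $rk$, and let $A_1$ be its length. Estimating the partition functions
to within a factor of $2$ gives explicit functions $u_c=\theta_c\hat\mu_c$, with constants
$\theta_c\in[1/2,2]$. Put $\bar u=\frac1N\sum_cu_c$, and consider the convex class
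\[
\Phi=\Big\{\phi_Q=\eps_0\bar u+\sum_cu_c\,\langle v,Q_cv\rangle\ :\
Q_c\succeq0,\ \sum_c\Tr Q_c\le R\Big\}.
\]
The last step of the algorithm is:
\begin{enumerate}[leftmargin=*,start=3]
\item Using fresh samples, output $\hat\phi\in\Phi$ which maximizes
$\mathcal L(\phi)=\E_\rho\log(\phi/\bar u)-\|\phi\|_1$ to additive error $\eps_0$.
\end{enumerate}

This step can be carried out, with probability $0.99$, in time $\mathrm{poly}(NA_1R/\eps_0)$.
Indeed, $\phi_Q/\bar u$ takes values in $[\eps_0,1+NA_1R]$. Its logarithm is concave in $Q$ and is
$(NA_1/\eps_0)$-Lipschitz in Frobenius norm. So a net and Hoeffding's inequality show that this
many samples estimate the first term of $\mathcal L$ uniformly to error $\eps_0/8$. The second term
is affine in $Q$, with coefficients determined by $\theta_c$ and $\E_{\hat\mu_c}[vv^\top]$. We can
estimate these to any inverse polynomial accuracy, and hence estimate the second term uniformly
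to error $\eps_0/8$. What remains is an explicit concave maximization, which we solve to error
$\eps_0/2$.

\begin{lemma}\label{lem:mle}
If some $\phi^*\in\Phi$ satisfies $\|\phi^*-\rho\|_1\lesssim\eps_0$, then
$\|\hat\phi-\rho\|_1\lesssim\sqrt{\eps_0}$.
\end{lemma}

\begin{proof}
Let $F=(\phi^*-\hat\phi)/(\phi^*+\hat\phi)$, so that $|F|\le1$. The midpoint of $\phi^*$ and
$\hat\phi$ lies in $\Phi$. Using $\log y\ge1-1/y$, we get
\[
\eps_0\ge\E_\rho\log\frac{\phi^*+\hat\phi}{2\hat\phi}-\frac12\sum_x(\phi^*-\hat\phi)
\ge\E_\rho F-\frac12\sum_x(\phi^*-\hat\phi).
\]
Replacing $\rho$ by $\phi^*$ changes the right side by $O(\eps_0)$, and turns it into
$\frac12\sum_x(\phi^*-\hat\phi)^2/(\phi^*+\hat\phi)$. So by Cauchy--Schwarz,
$X=\|\phi^*-\hat\phi\|_1$ satisfies
$X^2\lesssim\eps_0\|\phi^*+\hat\phi\|_1\lesssim\eps_0(1+X)$. Hence $X\lesssim\sqrt{\eps_0}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
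For each $j\in\mathcal J$, take an anchor $c(j)$ from Theorem~\ref{thm:list}, and a polynomial
$P^{(j)}$ from Lemma~\ref{lem:approx} applied to $\bar\mu_j$ and $\hat\mu_{c(j)}$. Set
\[
\phi^*=\eps_0\bar u+\sum_{j\in\mathcal J}\pi_j\,\hat\mu_{c(j)}\,(P^{(j)})^2 .
\]
The corresponding matrices $Q_c$ are positive semidefinite, and their total trace is at most
$2\sum_j\pi_j\|P^{(j)}\|^2\le R$. So $\phi^*\in\Phi$. Moreover,
\[
\|\phi^*-\rho\|_1\le2\eps_0+6\eps_0+2\eps_0+3\eps_0 .
\]
The four terms account for $\eps_0\bar u$, the components outside $\mathcal J$, clipping, and
polynomial approximation. Lemma~\ref{lem:mle} now gives $\|\hat\phi-\rho\|_1\le\eps$, provided
that the constant in $\eps_0=c_0\eps^2$ is small enough. The total failure probability is below
$0.1$, and the running time is $(nB)^{O(s^2B^8)}$, which has the stated form.

To sample from $\hat\rho$, choose $c$ uniformly, draw $x\sim\hat\mu_c$, and accept with probability
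\[
\frac{\theta_c\big(\eps_0/N+\langle v(x),Q_cv(x)\rangle\big)}{2(1+A_1R)} .
\]
An accepted point has law $\hat\rho$, and the acceptance rate is $\Omega(1/(NA_1R))$. It therefore
suffices to sample $\hat\mu_c$ and to estimate $\theta_c$ with error $\gamma/\mathrm{poly}(T)$.
\end{proof}

\section{Related work}

For general mixtures of product distributions, the closest results are those of \citet{fos08} and
\citet{cm19}. The latter paper also reaches the exponent $O(\log m)$ of $n$ for mixtures of
subcubes, and proves an $n^{\Omega(\sqrt m)}$ statistical query lower bound for general product
mixtures. That bound requires $\eps$ to be exponentially small in $\sqrt m$, so it is consistent
with Theorem~\ref{thm:main}. Parameter identification under a separation condition has complexity
exponential in $m$ \citep{gordon24}.

Single Ising models can be learned efficiently under bounded width \citep{km17}, and under a
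modified log-Sobolev inequality with bounded operator norm \citep{dky25}. \citet{ahhk12} learn
mixtures of graphical models whose union graph has small separators. \citet{klv24} learn Ising
models with a few outlying eigenvalues, which decompose into mixtures whose components share an
interaction matrix. Mixtures of exponential families are also studied by \citet{ss26}.

Quasi-polynomial algorithms are known for mixtures of spherical Gaussians, both for clustering
\citep{dks18,hl18,kss18} and for density estimation \citep{dk20,gkl24}. The general plan of
combining coarse estimates with local polynomial corrections appears in \citet{gkl24} and
\citet{cks24}. The Poincar\'e inequality was used to cluster by Euclidean distance between means
in \citet{kss18} and \citet{ll22}. Weights on pairs of samples were used by \citet{dkkpp22}, and
\citet{bk20} treat components of different shapes by sum-of-squares relaxations. We take the
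restricted Poincar\'e inequality, viewed as a comparison of two matrices on a space of statistics,
from \citet{khr23}. They relate it, and its failure across sparse cuts, to the efficiency of score
matching. The anchored constraint \eqref{eq:sdp} and the argument of Lemma~\ref{lem:short} appear
to be new.

Several other ingredients are standard. The change of variable in Lemma~\ref{lem:approx} is the
device of Barvinok's interpolation method \citep{barvinok16}. Densities parametrized by positive
semidefinite matrices are studied by \citet{rc21}, and Lemma~\ref{lem:mle} is a form of the known
robustness of maximum likelihood over convex classes \citep{bb18}. Appendix~\ref{app:estimates}
uses the entropy method of \citet{bg99} and a second moment calculation in the style of
\citet{chatterjee07}. See \citet{gss19} for related concentration bounds for polynomials.

\section{Conclusion}

We showed that mixtures of polynomially many high-temperature Ising models, and in particular of
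arbitrary product distributions, can be learned in quasi-polynomial time with no separation
assumption. Our hypothesis is improper, our sample size is quasi-polynomial, and we did not
optimize the power of the logarithm. It remains open whether the same running time is possible
with polynomially many samples or with a proper hypothesis. It is also open whether the width
bound in \eqref{eq:spectral} can be removed, which would cover mixtures of
Sherrington--Kirkpatrick models.

\begin{thebibliography}{99}\small
\bibitem[Anandkumar et al.(2012)]{ahhk12} A.~Anandkumar, D.~Hsu, F.~Huang, and S.~Kakade.
Learning mixtures of tree graphical models. \emph{NeurIPS}, 2012.
\bibitem[Anari et al.(2021)]{ajkpv21} N.~Anari, V.~Jain, F.~Koehler, H.~T. Pham, and T.-D. Vuong.
Entropic independence I: Modified log-Sobolev inequalities for fractionally log-concave
distributions and high-temperature Ising models. arXiv:2106.04105, 2021.
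\bibitem[Bakshi and Kothari(2020)]{bk20} A.~Bakshi and P.~Kothari. Outlier-robust clustering of
non-spherical mixtures. arXiv:2005.02970, 2020.
\bibitem[Baraud and Birg\'e(2018)]{bb18} Y.~Baraud and L.~Birg\'e. Rho-estimators revisited:
General theory and applications. \emph{Annals of Statistics}, 2018.
\bibitem[Barvinok(2016)]{barvinok16} A.~Barvinok. \emph{Combinatorics and Complexity of Partition
Functions}. Springer, 2016.
\bibitem[Bobkov and G\"otze(1999)]{bg99} S.~Bobkov and F.~G\"otze. Exponential integrability and
transportation cost related to logarithmic Sobolev inequalities. \emph{Journal of Functional
Analysis}, 1999.
\bibitem[Chatterjee(2007)]{chatterjee07} S.~Chatterjee. Estimation in spin glasses: A first step.
\emph{Annals of Statistics}, 2007.
\bibitem[Chen et al.(2024)]{cks24} S.~Chen, V.~Kontonis, and K.~Shah. Learning general Gaussian
mixtures with efficient score matching. arXiv:2404.18893, 2024.
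\bibitem[Chen and Moitra(2019)]{cm19} S.~Chen and A.~Moitra. Beyond the low-degree algorithm:
Mixtures of subcubes and their applications. \emph{STOC}, 2019.
\bibitem[Daskalakis et al.(2025)]{dky25} C.~Daskalakis, V.~Kandiros, and R.~Yao. Estimating Ising
models in total variation distance. arXiv:2511.21008, 2025.
\bibitem[Diakonikolas and Kane(2020)]{dk20} I.~Diakonikolas and D.~Kane. Small covers for
near-zero sets of polynomials and learning latent variable models. \emph{FOCS}, 2020.
\bibitem[Diakonikolas et al.(2022)]{dkkpp22} I.~Diakonikolas, D.~Kane, S.~Karmalkar, A.~Pensia,
and T.~Pittas. List-decodable sparse mean estimation via difference-of-pairs filtering.
\emph{NeurIPS}, 2022.
\bibitem[Diakonikolas et al.(2018)]{dks18} I.~Diakonikolas, D.~Kane, and A.~Stewart.
List-decodable robust mean estimation and learning mixtures of spherical Gaussians. \emph{STOC},
2018.
\bibitem[Feldman et al.(2008)]{fos08} J.~Feldman, R.~O'Donnell, and R.~Servedio. Learning mixtures
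of product distributions over discrete domains. \emph{SIAM Journal on Computing}, 2008.
\bibitem[Freund and Mansour(1999)]{freund99} Y.~Freund and Y.~Mansour. Estimating a mixture of two
product distributions. \emph{COLT}, 1999.
\bibitem[Gatmiry et al.(2024)]{gkl24} K.~Gatmiry, J.~Kelner, and H.~Lee. Learning mixtures of
Gaussians using diffusion models. arXiv:2404.18869, 2024.
\bibitem[Gordon et al.(2024)]{gordon24} S.~Gordon, E.~Jahn, B.~Mazaheri, Y.~Rabani, and
L.~Schulman. Identification of mixtures of discrete product distributions in near-optimal sample
and time complexity. \emph{COLT}, 2024.
\bibitem[G\"otze et al.(2019)]{gss19} F.~G\"otze, H.~Sambale, and A.~Sinulis. Higher order
concentration for functions of weakly dependent random variables. \emph{Electronic Journal of
Probability}, 2019.
\bibitem[Hopkins and Li(2018)]{hl18} S.~Hopkins and J.~Li. Mixture models, robustness, and sum of
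squares proofs. \emph{STOC}, 2018.
\bibitem[Kearns et al.(1994)]{kearns94} M.~Kearns, Y.~Mansour, D.~Ron, R.~Rubinfeld, R.~Schapire,
and L.~Sellie. On the learnability of discrete distributions. \emph{STOC}, 1994.
\bibitem[Klivans and Meka(2017)]{km17} A.~Klivans and R.~Meka. Learning graphical models using
multiplicative weights. \emph{FOCS}, 2017.
\bibitem[Koehler et al.(2023)]{khr23} F.~Koehler, A.~Heckett, and A.~Risteski. Statistical
efficiency of score matching: The view from isoperimetry. \emph{ICLR}, 2023.
\bibitem[Koehler et al.(2024)]{klv24} F.~Koehler, H.~Lee, and T.-D. Vuong. Efficiently learning
and sampling multimodal distributions with data-based initialization. arXiv:2411.09117, 2024.
\bibitem[Kothari et al.(2018)]{kss18} P.~Kothari, J.~Steinhardt, and D.~Steurer. Robust moment
estimation and improved clustering via sum of squares. \emph{STOC}, 2018.
\bibitem[Liu and Li(2022)]{ll22} A.~Liu and J.~Li. Clustering mixtures with almost optimal
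separation in polynomial time. \emph{STOC}, 2022.
\bibitem[Risteski and Vuong(2026)]{rv26} A.~Risteski and T.-D. Vuong. A computational phase
transition for learning-to-sample from Ising models. arXiv:2605.24752, 2026.
\bibitem[Rudi and Ciliberto(2021)]{rc21} A.~Rudi and C.~Ciliberto. PSD representations for
effective probability models. \emph{NeurIPS}, 2021.
\bibitem[Sood and Shah(2026)]{ss26} M.~Sood and D.~Shah. Learning mixtures of exponential family.
arXiv:2611.15698, 2026.
\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:estimates}}\label{app:estimates}

Fix a model $\mu=\mu_{U,h}$. Expectations are under $\mu$ unless indicated otherwise, and the
indices $i,k$ refer to coordinates. Let $\sigma_i\in\{\pm1\}$ be the sign of $h_i$, chosen
arbitrarily if $h_i=0$. Put
\[
p_i=e^{-2|h_i|},\qquad\xi_i(x)=1(x_i\ne\sigma_i),\qquad q_i(x)=p_i+\xi_i(x)\le2 .
\]
Since $|D_iU|\le\lambda$, we have
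\begin{equation}\label{eq:marginals}
\Pr(x_i\neq\sigma_i\mid x_{-i})\asymp p_i,\qquad\Var_i(x_i)\asymp p_i .
\end{equation}
Write $p_S=\prod_{i\in S}p_i$ and $q_S=\prod_{i\in S}q_i$, and define
\[
\Gamma(f)=\sum_ip_i(D_if)^2,\qquad G_f=\sum_{S\ne\emptyset}q_S(D_Sf)^2 .
\]
The terms with $|S|=1$ show that $\Gamma(f)+\Gamma_\sigma(f)\le G_f$. We will bound the mean of
$G_f$ and then its exponential moments. The proposition follows from these two bounds.

\subsection{A reverse Poincar\'e inequality for polynomials}

\begin{lemma}\label{lem:reverse}
If $f$ has degree at most $r$, then $\E G_f\lesssim\Var f$.
\end{lemma}

\begin{proof}
We first prove $\E\Gamma(f)\lesssim\Var f$, by induction on the degree. Degree zero is trivial.
Define
\[
e_i=x_i-\E[x_i\mid x_{-i}]=2x_i\,\mu(-x_i\mid x_{-i}),\qquad Y=\sum_ie_iD_if .
\]
Then $\E Y=0$, and by \eqref{eq:marginals},
\begin{equation}\label{eq:cov}
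\Cov(f,Y)=\sum_i\E\big[\Var_i(x_i)(D_if)^2\big]\gtrsim\E\Gamma(f).
\end{equation}

Next we bound $\E Y^2$. The diagonal terms contribute $O(\E\Gamma(f))$. For $i\ne k$, let
$J_{ik}=\sum_{S\supseteq\{i,k\}}|\hat U(S)|$, so that $\sum_{k\neq i}J_{ik}\le r\lambda$.
Condition on all coordinates other than $i,k$. Let $P$ be the conditional law of $(x_i,x_k)$, with
marginals $P_i$ and $P_k$. This is a two-spin Ising model whose coupling has magnitude at most
$J_{ik}$. So $P(x_i,x_k)$ is within a factor $e^{4J_{ik}}$ of $P_i(x_i)P_k(x_k)$, and
\[
P(x_i,x_k)\,e_ie_k=4x_ix_k\,P(x_i,x_k)P(-x_i\mid x_k)P(-x_k\mid x_i)
=4x_ix_k\,\varpi\,\big(1+O(J_{ik})\big),
\]
where $\varpi=P_i(1)P_i(-1)P_k(1)P_k(-1)\lesssim p_ip_k$. Moreover,
\[
\sum_{x_i,x_k}x_ix_k\,D_if\,D_kf=4(D_iD_kf)^2 ,
\]
and changing $(x_i,x_k)$ moves each of $D_if$ and $D_kf$ by at most $2|D_iD_kf|$. Therefore
\[
\E[e_ie_k\,D_if\,D_kf]\lesssim
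p_ip_k\,\E\Big[(D_iD_kf)^2+J_{ik}\big((D_if)^2+(D_kf)^2\big)\Big].
\]
Summing over $i\neq k$ gives $\E Y^2\lesssim\E\Gamma(f)+\sum_ip_i\E\Gamma(D_if)$. By induction,
$\E\Gamma(D_if)\lesssim\Var(D_if)\le\E(D_if)^2$, so $\E Y^2\lesssim\E\Gamma(f)$. Combining this
with \eqref{eq:cov} and Cauchy--Schwarz gives $\E\Gamma(f)\lesssim\Var f$.

Finally, let $V_t=\sum_{|S|=t}p_S\E(D_Sf)^2$. Applying the bound just proved to each $D_Sf$ gives
$V_{t+1}\le\sum_{|S|=t}p_S\E\Gamma(D_Sf)\lesssim V_t$. By \eqref{eq:marginals}, applied one
coordinate at a time, $\E[q_S\mid x_{-S}]\lesssim p_S$ for $|S|\le r$. Hence
$\E G_f\lesssim V_1+\dots+V_r\lesssim V_1\lesssim\Var f$.
\end{proof}

\subsection{Exponential moments}

Suppose that $|D_iF|\le1$ for all $i$. Then $|D_ie^F|\le e^2|D_iF|\,e^F$ pointwise. Since
$\Cov_i(F,e^F)=\Var_i(x_i)\,D_iF\,D_ie^F$, the bounds \eqref{eq:mlsi} and \eqref{eq:marginals}
give
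\begin{equation}\label{eq:herbst}
\Ent(e^F)\le C\,\E[\Gamma(F)e^F].
\end{equation}

\begin{lemma}\label{lem:selfbound}
If $f$ has degree at most $r$ and width at most $\beta$, then $\log\E e^{tG_f}\le Ct\Var f$ for
$0\le t\le c_0/\beta^2$.
\end{lemma}

\begin{proof}
Write $G=G_f$, and write $S+k$ for $S\cup\{k\}$. We have $|D_kq_k|=1/2$, and
$D_k(u^2)=2D_ku\,(u-x_kD_ku)$ for any function $u$. Therefore
\begin{equation}\label{eq:dG}
|D_kG|\le3\sum_{S\not\ni k}q_S|D_{S+k}f|\big(|D_{S+k}f|+1(S\ne\emptyset)|D_Sf|\big).
\end{equation}
Expanding in monomials gives
\[
\sum_{S\not\ni k}|D_{S+k}f|\le2^r\beta\ \text{ for each }k,\qquad
\sum_{k\notin S}|D_{S+k}f|\le r\beta\ \text{ for each }S\neq\emptyset .
\]
The first of these bounds shows that $|D_kG|\lesssim\beta^2$. Together with Cauchy--Schwarz in
\eqref{eq:dG}, it also gives
\[
(D_kG)^2\lesssim\beta\sum_{S\not\ni k}q_S|D_{S+k}f|
\big((D_{S+k}f)^2+1(S\ne\emptyset)(D_Sf)^2\big).
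\]
Multiply by $p_k$ and sum over $k$. For the first term, use $p_kq_S\le q_{S+k}$ and
$|D_{S+k}f|\le\beta$. For the second term, use $p_k\le1$ and the second bound above. The result
is $\Gamma(G)\lesssim\beta^2G$.

Let $\psi(t)=\log\E e^{tG}$. For $t\le c_0/\beta^2$ we may apply \eqref{eq:herbst} to $tG$, which
gives $t\psi'-\psi\le C\beta^2t^2\psi'$. Equivalently, $(\psi/t)'\le C\beta^2\psi'$. Integrating
gives $\psi(t)/t-\E G\le C\beta^2\psi(t)$, so $\psi(t)\le2t\,\E G$ once $c_0$ is small enough.
Lemma~\ref{lem:reverse} completes the proof.
\end{proof}

\subsection{Deriving the five estimates}

We use the variational inequality $\E_\nu Y\le\KL(\nu,\mu)+\log\E_\mu e^Y$. Taking
$Y=c_0G_f/\beta^2$ and applying Lemma~\ref{lem:selfbound}, we get, for any distribution $\nu$,
\begin{equation}\label{eq:transport}
\E_\nu G_f\lesssim\Var_\mu f+\beta^2\KL(\nu,\mu).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:estimates}]
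(a) Let $\nu\propto e^{tf}\mu$, where $|t|\le c_0/\beta$. By \eqref{eq:herbst} and
\eqref{eq:transport},
\[
\KL(\nu,\mu)=\frac{\Ent(e^{tf})}{\E e^{tf}}\lesssim t^2\,\E_\nu G_f
\lesssim t^2\Var f+t^2\beta^2\KL(\nu,\mu).
\]
For small $c_0$ the last term can be absorbed, so $\KL(\nu,\mu)\lesssim t^2\Var f$. With
$\psi(t)=\log\E e^{t(f-\E f)}$, this says that $(\psi/t)'\lesssim\Var f$. Integrating from $0$
proves the first claim. For the moment bound, take $t=\pm c_0/(\sqrt{\Var f}+\beta)$.

(b) By the variational inequality and (a), $t\,|\E_{\mu'}f-\E_\mu f|\le K+Ct^2\Var_\mu f$ for
$0<t\le c_0/\beta$. Optimize over $t$.

(c) Apply \eqref{eq:poincare} to $\mu'$, taking for $z$ the sign vector $\sigma$ of $\mu$. This
gives $\Var_{\mu'}f\le\kappa\,\E_{\mu'}\Gamma_\sigma(f)\le\kappa\,\E_{\mu'}G_f$. Now use
\eqref{eq:transport}.

(d) Since $1(x_i\ne z_i)\le\xi_i(x)+\xi_i(z)$, we have
\[
\Gamma_z(f)(x)\le G_f(x)+Y_x(z),\qquad\text{where }Y_x(z)=\sum_i\xi_i(z)(D_if(x))^2 .
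\]
Fix $x$. The function $Y_x$ has degree at most one and width at most $\beta^2$, and it satisfies
$\Gamma_\sigma(Y_x)\le\beta^2Y_x$. So \eqref{eq:poincare} gives
$\Var_\nu Y_x\lesssim\beta^2\E_\nu Y_x$ for every model $\nu$. By part (b) and
\eqref{eq:marginals},
\[
\E_{\mu'}Y_x\lesssim\E_\mu Y_x+\beta^2K\lesssim G_f(x)+\beta^2K .
\]
Let $t=c_0/\beta^2$ for a small $c_0$. Part (a), applied to $\mu'$, gives
$\log\E_{\mu'}e^{tY_x}\lesssim t\,\E_{\mu'}Y_x$. Averaging over $x$ and using
Lemma~\ref{lem:selfbound}, we obtain
\[
\log\E e^{t\Gamma_Z(f)(X)}\le Ct\beta^2K+\log\E_\mu e^{CtG_f}
\le C_1t\big(\Var_\mu f+\beta^2K\big).
\]
Markov's inequality gives the claim.

(e) Let $f=\log(\mu/\mu')$, and let $\mu_t\propto e^{-tf}\mu$ for $t\in[0,1]$. Each $\mu_t$ is a
model because $\cU$ is convex, and $\mu_1=\mu'$. Taylor's formula for the log-partition function
gives
\[
\KL(\mu,\mu_t)=\int_0^t(t-u)\Var_{\mu_u}f\,du ,
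\]
which is nondecreasing in $t$. So part (c) gives
$\Var_\mu f\lesssim\Var_{\mu_t}f+B^2\KL(\mu,\mu')$ for every $t\in[0,1]$. Integrating against
$(1-t)\,dt$ proves that $\Var_\mu f\lesssim B^2\KL(\mu,\mu')$.

Exchanging the two models gives $\Var_{\mu'}f\lesssim B^2d(\mu,\mu')$. Finally, part (b) with the
roles of $\mu$ and $\mu'$ exchanged gives
\[
d(\mu,\mu')=\E_\mu f-\E_{\mu'}f\lesssim B\sqrt{\KL(\mu,\mu')\,d(\mu,\mu')}+B\KL(\mu,\mu').
\]
Hence $d(\mu,\mu')\lesssim B^2\KL(\mu,\mu')$.
\end{proof}

\end{document}
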